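# Improper Partial Monitoring Games: Every Rational Regret Exponent up to 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite partial monitoring game has one of four minimax regret rates, provided that the learner competes with all of its actions. In problems such as dueling bandits with weak regret, it competes with only some of them. We prove that these *improper* games have no finite hierarchy: for every rational $\rho\in(0,2/3]$, some finite game has minimax regret $\Theta(T^\rho)$. A one-sided form of observability separates the games with regret $O(T^{2/3})$ from those with linear regret, so the set of regret exponents has closure exactly $[0,2/3]\cup\{1\}$. We also show that $n$-way duels with ordinal feedback and gains in $\{0,\dots,L\}$ can compete with the best arm, whatever the number of arms, if and only if $L\le n$.

## 1 Introduction

A partial monitoring (PM) game describes a repeated decision problem by two matrices, one for the losses and one for what the learner sees. The minimax regret of a finite game is $0$, $\Theta(\sqrt T)$, $\Theta(T^{2/3})$ or $\Theta(T)$ (Bartók et al., 2014; Lattimore and Szepesvári, 2019). Gajane and Urvoy (2015) located utility-based dueling bandits in this hierarchy. Their key observation is that duels do not reveal gains, yet the difference of two binary gains is a combination of signals:

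$$m_i-m_j=[\![m_i>m_j]\!]-[\![m_i<m_j]\!].\tag{1}$$

The hierarchy assumes that the learner competes with every action it can play. This fails as soon as a duel pays the better of its two arms, because the learner then plays pairs and competes with single arms. For probing problems of this kind, Guan (2026) found the rates $\Theta(1)$, $\Theta(\sqrt T)$ and $\Theta(T)$. One might therefore expect the hierarchy to survive with one extra class, for bounded regret. Lattimore (2022) studied another change of benchmark, due to Rustichini, and found a finite game with exponent $4/7$. His games with a whole interval of exponents have infinitely many outcomes. To our knowledge, it was not known which rates a restricted comparator set allows, or whether there are finitely many.

In this article we show that every rational exponent in $[0,2/3]$ occurs in a finite game, with matching bounds and no logarithmic gap. No exponent lies strictly between $2/3$ and $1$. The condition behind this gap resembles (1), with the equality replaced by an inequality: a loss difference need only be *dominated* by a combination of signals. The same idea extends (1) beyond binary gains. We do not decide whether irrational exponents also occur.

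### 1.1 Dueling bandits with weak regret

In the $n$-way dueling problem, the environment gives each of $K$ arms a gain $m_i\in\{0,\dots,L\}$. The learner selects a set of at most $n$ arms and earns the largest of their gains. It sees only which of the selected arms attain that maximum, and it competes with the best single arm.

This way of scoring is called weak regret. Hilgendorf (2018) studied it for adversarial duels, and Bhaskara et al. (2023) studied related probing models. For $n=2$ and $L=1$, the feedback is that of Gajane and Urvoy.

### 1.2 Improper partial monitoring games

An *improper game* is a tuple $(\mathbf N,\mathbf M,\boldsymbol\Sigma,\mathcal L,\mathcal H,\mathbf C)$. Here $\mathbf N$, $\mathbf M$ and $\boldsymbol\Sigma$ are finite sets of actions, outcomes and feedback symbols, and $\mathcal L$ and $\mathcal H$ are known loss and feedback matrices. The *comparators* form a nonempty set $\mathbf C\subseteq\mathbf N$. The classical case is $\mathbf C=\mathbf N$. Gains are treated as negative losses.

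The opponent fixes outcomes $J_1,\dots,J_T$. In round $t$ the learner draws an action $I_t$ and observes only $\mathcal H(I_t,J_t)$. With $r_c(a,x)=\mathcal L(a,x)-\mathcal L(c,x)$, the minimax regret is

$$R_T^*=\min_{\text{policy}}\ \max_{J_1,\dots,J_T}\ \max_{c\in\mathbf C}\ \mathbb E\sum_{t=1}^T r_c(I_t,J_t).\tag{2}$$

The *exponent* of the game is $\limsup_T \ln\max\{1,R_T^*\}/\ln T$. The policy may depend on $T$, and constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on the game.

## 2 Vector games as improper partial monitoring games

A *vector game* has actions, outcomes and feedback as above, together with an arbitrary finite family of costs $r_c:\mathbf N\times\mathbf M\to\mathbb R$, $c\in\mathbf C$. Its value is defined by (2). We write $B=\max|r_c(a,x)|$, and we extend $r_c$ bilinearly to distributions $\pi$ on actions and $q$ on outcomes.

Every improper game is a vector game. The converse also holds, by hiding the index of the cost in the outcome, like the hidden state of Aumann and Maschler (1995).

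**Lemma 1 (Embedding).** *For every vector game there is an improper game with the same value $R_T^*$ for all $T$.*

*Proof.* The new outcomes are the triples $(x,c,\sigma)\in\mathbf M\times\mathbf C\times\{+,-\}$. An old action $a$ has loss $r_c(a,x)$ and feedback $\mathcal H(a,x)$.

We add one action for each pair $(c',\sigma')$, and these new actions are the comparators. The action $(c',\sigma')$ has loss $2B[\![(c',\sigma')\ne(c,\sigma)]\!]$ and feedback $\mathcal H(a_0,x)$, where $a_0$ is a fixed old action.

On the outcome $(x,c,\sigma)$, the regret of an old action $a$ against $(c',\sigma')$ is at most $r_{c'}(a,x)$. So the new value is at most the old one.

Conversely, take a policy for the new game, a sequence $(x_t)$ and an index $c$. On the sequence $(x_t,c,\sigma)$ the comparator $(c,\sigma)$ has zero loss, and the law of the actions does not depend on $\sigma$. Averaged over $\sigma$, any new action loses at least $B\ge r_c(a_0,x_t)$. Replacing the new actions by $a_0$ thus gives a policy for the vector game that is at least as good. ∎

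We now define the vector games behind the main result.

**The subsidized game $\mathcal V_{j,k}$.** Fix integers $1\le j<k$.

- An outcome is a triple of bits $(z,v,\theta)$ with $\theta\le v$. The round is *active* if $v=1$, and $\theta$ is then a label to be predicted.
- An action is a tuple of bits $(d,e,y_1,\dots,y_{k-1},u_0,\dots,u_{j-1})$, where $d$ is a prediction and $e$ is a query. We set $y_0=1$.
- The feedback is $(z,v,e\theta)$.

There are $j+k$ costs. The *ladder costs* are

$$y_i-z\,y_{i-1}\quad(1\le i<k),\qquad\qquad z\,u_{i-1}-u_i\quad(1\le i<j),$$

and the two *main costs*, for $c\in\{0,1\}$, are

$$r_c=\underbrace{v\big([\![d\ne\theta]\!]-[\![c\ne\theta]\!]+e\big)}_{\text{prediction}}-\underbrace{\big(z\,y_{k-1}+v\,u_0-z\,u_{j-1}\big)}_{\text{subsidy}}.$$

The design can be read as follows. Suppose that $z=1$ and $v=1$ have frequencies $s$ and $w$. The prediction term is a label-efficient game played on $wT$ rounds, so it costs about $(wT)^{2/3}$. Keeping the ladder costs nonpositive forces $y_i\le s^i$ and $u_i\ge s^iu_0$ on average. The best subsidy per round is then $s^k+(w-s^j)^+$, whose minimum over $s$ has order $w^{k/j}$. The opponent must therefore balance $(wT)^{2/3}$ against $w^{k/j}T$.

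## 3 Hierarchy and basic concepts of improper games

This section applies to all vector games.

**Definition 1 (Signal matrices).** The signal matrix of an action $a$ is $\mathcal S_a(\sigma,x)=[\![\mathcal H(a,x)=\sigma]\!]$, and $\mathcal S$ is the stack of all these matrices. Two outcome distributions $q$ and $\bar q$ are *equivalent* if $\mathcal Sq=\mathcal S\bar q$.

**Definition 2 (One-sided observability).** A game is *one-sidedly observable* if, for every distribution $\mu$ on $\mathbf C$, there are an action distribution $\pi$ and vectors $g_c\in\operatorname{Im}\mathcal S^\top$ such that, entrywise,

$$r_c(\pi,\cdot)\le g_c\quad\text{whenever }\mu_c>0,\qquad\qquad\sum_c\mu_cg_c\le0.$$

We measure information by the squared Hellinger distance $h(P,Q)=\sum_\sigma(\sqrt{P_\sigma}-\sqrt{Q_\sigma})^2$. It satisfies $\|P-Q\|_1\le2\sqrt h$ and $h\le\mathrm{KL}(P\|Q)$, and it does not increase when symbols are merged. We write $Pf$ for the mean of $f$ under $P$.

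**Lemma 2 (Change of measure).** *If $|f|\le1$ and $0<\eta\le1$, then*
$$Pf\le Qf+\eta\,Qf^2+2h(P,Q)/\eta.$$
*In particular, $Q(E)/2-h\le P(E)\le2Q(E)+2h$ for every event $E$.*

*Proof.* We have $P-Q=(\sqrt P-\sqrt Q)^2+2\sqrt Q(\sqrt P-\sqrt Q)$. By Cauchy–Schwarz,
$$Pf-Qf\le h+2\sqrt{h\,Qf^2}\le h+h/\eta+\eta\,Qf^2.$$
For events, take $\eta=1$, and then exchange $P$ and $Q$. ∎

The next lemma is the information-theoretic argument of Russo and Van Roy (2016) and Lattimore and Szepesvári (2019), in the offset form of Foster et al. (2022).

**Lemma 3 (One-round bound).** *Let $\gamma,\delta\ge0$. Suppose that for every outcome distribution $\bar q$ there is a $\pi$ such that*

$$r_c(\pi,q)\le\delta+\gamma\sum_a\pi_a\,h(\mathcal S_aq,\mathcal S_a\bar q)\qquad\text{for all }c\text{ and }q.$$

*Then $R_T^*\le T\delta+\gamma\ln|\mathbf C|$.*

*Proof.* Both players have finitely many pure strategies in (2). By the minimax theorem, it suffices to answer a known prior on $(c,J_1,\dots,J_T)$.

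In round $t$, condition on the past actions and feedback. Let $\mu$ be the law of $c$, let $q_c$ be the law of $J_t$ given $c$, and let $\bar q=\sum_c\mu_cq_c$. Draw $I_t$ from the corresponding $\pi$ with fresh randomness. The conditional expected cost is

$$\sum_c\mu_cr_c(\pi,q_c)\le\delta+\gamma\sum_{a,c}\pi_a\mu_c\,\mathrm{KL}(\mathcal S_aq_c\|\mathcal S_a\bar q).$$

The last sum is the conditional mutual information between $c$ and the action and feedback of round $t$. By the chain rule, its expectations add up to at most $\ln|\mathbf C|$. ∎

The following dichotomy is essentially known in the language of approachability (Perchet, 2011; Kwon and Perchet, 2017). We prove it in the form that generalizes (1).

**Theorem 4 (Hopeless games).** *If a game is one-sidedly observable, then $R_T^*\le O(T^{2/3})$. Otherwise $R_T^*=\Theta(T)$.*

*Proof.* Suppose first that the condition fails for some $\mu$. Let $\mathbf Q$ be the polytope of tuples of mutually equivalent distributions $\bar q$ and $q_c$, for $c$ in the support of $\mu$. Dualizing the constraints $\mathcal Sq_c=\mathcal S\bar q$ gives, for each $\pi$,

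$$\max_{\mathbf Q}\sum_c\mu_cr_c(\pi,q_c)=\min\Big\{\max_x\sum_c\mu_cg_c(x):\ g_c\in\operatorname{Im}\mathcal S^\top,\ g_c\ge r_c(\pi,\cdot)\Big\}.$$

By assumption this is positive for every $\pi$. Compactness and the minimax theorem give one tuple in $\mathbf Q$ and an $\epsilon>0$ with $\sum_c\mu_cr_c(a,q_c)\ge\epsilon$ for all actions $a$. Draw $c\sim\mu$, and then draw i.i.d. outcomes from $q_c$. The law of the actions does not depend on $c$, so $R_T^*\ge\epsilon T$.

Now suppose that the condition holds, and fix $\bar q$. For any $\mu$ and any distributions $q_c$ equivalent to $\bar q$, Definition 2 gives a $\pi$ with

$$\sum_c\mu_cr_c(\pi,q_c)\le\sum_c\mu_c\,g_c^\top q_c=\sum_c\mu_c\,g_c^\top\bar q\le0.$$

By the minimax theorem, a single $\pi$ has $r_c(\pi,q')\le0$ for all $c$ and all $q'$ equivalent to $\bar q$.

Hoffman's (1952) error bound provides a constant $\kappa$, depending only on $\mathcal S$, such that every distribution $q$ is within $\ell_1$ distance $\kappa\|\mathcal S(q-\bar q)\|_1$ of such a $q'$. Let $h_a=h(\mathcal S_aq,\mathcal S_a\bar q)$, let $N=|\mathbf N|$, and let $\pi'_a=(1-\epsilon)\pi_a+\epsilon/N$. Then

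$$r_c(\pi',q)\le\epsilon B+2B\kappa\sum_a\sqrt{h_a}\le\epsilon B+\frac{(B\kappa N)^2}{\gamma\epsilon}+\gamma\sum_a\pi'_ah_a.$$

Apply Lemma 3 with $\epsilon=T^{-1/3}$ and $\gamma=T^{2/3}$. ∎

## 4 Subsidized games in the hierarchy

We now show that the range left by Theorem 4 is densely filled.

**Theorem 5 (Subsidized games: exact rate).** *For all integers $1\le j<k$, the game $\mathcal V_{j,k}$ has*

$$R_T^*=\Theta(T^\rho),\qquad\rho=\frac{2(k-j)}{3k-2j}.$$

*Proof.* **Upper bound.** We verify the hypothesis of Lemma 3. Fix $\epsilon\in(0,1]$ and $\bar q$, and put

$$s=\bar q(z=1),\qquad w=\bar q(v=1),\qquad b=[\![w\ge4(2s)^j]\!].$$

Choose $d$ to minimize $\bar q(v=1,\ \theta\ne d)$. Draw the other bits independently, with means

$$\bar e=\epsilon,\qquad\bar y_i=(s/2)^i,\qquad\bar u_i=b\,(2s)^i.$$

These are probabilities, since $b=1$ implies $2s<1$. Call the resulting distribution $\pi$.

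Take any $q$, and let $s'=q(z=1)$ and $w'=q(v=1)$. Let $h_1=h(q,\bar q)$, and let $h_0\le h_1$ be the distance between the two laws of $(z,v)$. The information term in Lemma 3 is $\bar h=(1-\epsilon)h_0+\epsilon h_1$, so $h_0\le\bar h$ and $h_1\le\bar h/\epsilon$. By Lemma 2,

$$s/2-h_0\le s'\le2s+2h_0,\qquad w/2-h_0\le w'\le2w+2h_0.\tag{3}$$

We bound the three kinds of terms under $(\pi,q)$.

- *Ladder costs.* By (3), they equal $\bar y_{i-1}(s/2-s')\le h_0$ and $\bar u_{i-1}(s'-2s)\le2h_0$.

- *Subsidy.* By (3), it is at least
$$(s/2)^k+b\big(w/2-(2s)^j\big)-4h_0.$$
If $b=1$, the middle term is at least $w/4\ge w^{k/j}/4$. If $b=0$, then $s/2>(w/4)^{1/j}/4$, so the first term is at least $16^{-k}w^{k/j}$. In both cases the subsidy is at least $16^{-k}w^{k/j}-4h_0$.

- *Prediction.* Let $f=v([\![d\ne\theta]\!]-[\![c\ne\theta]\!])$. The choice of $d$ gives $\bar qf\le0$, and $\bar qf^2\le w$. Lemma 2 then gives $qf\le\epsilon w+2h_1/\epsilon$. The query adds $\epsilon w'\le2\epsilon w+2h_0$.

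Hence each main cost is at most

$$3\epsilon w-16^{-k}w^{k/j}+8\bar h/\epsilon^2.$$

The difference $3\epsilon w-16^{-k}w^{k/j}$ is positive only if $w<(3\cdot16^k\epsilon)^{j/(k-j)}$, so it is at most $O(\epsilon^{k/(k-j)})$. Lemma 3 therefore applies to all $j+k$ costs with $\gamma=8/\epsilon^2$, and gives

$$R_T^*\le O\big(T\epsilon^{k/(k-j)}+\epsilon^{-2}\big).$$

With $\epsilon=T^{-(k-j)/(3k-2j)}$, both terms equal $T^\rho$.

**Lower bound.** Take a policy whose worst-case value in (2) is $R$. The all-zero outcome has zero main cost, so $R\ge0$.

Fix $s\in(0,1)$ such that $w=s^j$ satisfies $wT\ge1$, and put $\epsilon=(wT)^{-1/3}/4$. For $c\in\{0,1\}$, let $P_c$ be the law of the interaction under the following i.i.d. outcomes. The bits $z$ and $v$ are independent, with means $s$ and $w$. In an active round, $\theta=c$ with probability $1/2+\epsilon$. Under either law, every cost has expected total at most $R$.

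*Step 1: the subsidy is small.* Under $P_c$, let $Y_i$ and $U_i$ be the expected totals of $y_i$ and $u_i$. The outcome of a round is independent of the action of that round. The ladder costs therefore give

$$Y_i\le sY_{i-1}+R,\qquad U_i\ge sU_{i-1}-R,\qquad Y_0=T.$$

By induction, $Y_{k-1}\le s^{k-1}T+(k-1)R$ and $U_{j-1}\ge s^{j-1}U_0-(j-1)R$. Since $w=s^j$, the expected total subsidy satisfies

$$sY_{k-1}+wU_0-sU_{j-1}\le s^kT+(j+k-2)R.\tag{4}$$

*Step 2: prediction is costly.* This is the usual two-point argument for label-efficient games (cf. Cesa-Bianchi et al., 2006). Under $P_c$, let $D_c$ be the expected number of rounds with $d\ne c$, and let $Q_c$ be the expected number with $e=1$. The prediction term of $r_c$ has expected total

$$F_c=w(2\epsilon D_c+Q_c).$$

Only active rounds with a query carry information about $c$. As $\epsilon\le1/4$,

$$\mathrm{KL}(P_0\|P_1)=wQ_0\cdot2\epsilon\ln\frac{1+2\epsilon}{1-2\epsilon}\le16\epsilon^2wQ_0.$$

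If $wQ_0\ge1/(32\epsilon^2)$, then $F_0\ge(wT)^{2/3}/2$. Otherwise, Pinsker's inequality bounds the total variation distance by $1/2$. Then $D_0+D_1\ge T/2$, and $F_c\ge\epsilon wT/2$ for some $c$. In both cases,

$$\max_cF_c\ge(wT)^{2/3}/8.\tag{5}$$

*Step 3: choice of $s$.* The main cost $r_c$ has expected total at most $R$ under $P_c$. So (4) and (5) give

$$(j+k)R\ge(s^jT)^{2/3}/8-s^kT.$$

Take $s=(4096\,T)^{-1/(3k-2j)}$. Since $j<3k-2j$, we have $wT\ge1$ for large $T$. This choice makes $s^kT=(s^jT)^{2/3}/16$, and therefore $(j+k)R\ge s^kT=\Omega(T^\rho)$. ∎

Exponents below $1/2$ do not even require exploration. Let $\mathcal V^0_{j,k}$ be the same game with the bit $e$ deleted and with the whole outcome $(z,v,\theta)$ as feedback.

**Proposition 6 (Feedback independent of the action).** *The game $\mathcal V^0_{j,k}$ has $R_T^*=\Theta\big(T^{(k-j)/(2k-j)}\big)$.*

*Proof.* In the upper bound we now have $\bar h=h_1$, so each main cost is at most $\epsilon w-16^{-k}w^{k/j}+6\bar h/\epsilon$. Lemma 3 gives $O(T\epsilon^{k/(k-j)}+1/\epsilon)$. Take $\epsilon=T^{-(k-j)/(2k-j)}$.

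In the lower bound, take $\epsilon=(32wT)^{-1/2}$. Then $\mathrm{KL}(P_0\|P_1)\le16\epsilon^2wT=1/2$, so $\max_cF_c\ge\epsilon wT/2\ge\sqrt{wT}/12$. Inequality (4) is unchanged. The choice $s=(576\,T)^{-1/(2k-j)}$ makes $s^kT=\sqrt{wT}/24$, and $wT\ge1$ for large $T$. Hence $(j+k)R\ge s^kT$, which has the claimed order. ∎

**Corollary 7 (The improper hierarchy).**

1. *For every rational $\rho\in(0,2/3]$, some finite improper game has $R_T^*=\Theta(T^\rho)$.*
2. *If $\rho<1/2$, the game can be chosen so that all actions receive the same feedback.*
3. *The set $\mathbf E$ of exponents of finite improper games satisfies*
$$\big(\mathbb Q\cap[0,2/3]\big)\cup\{1\}\ \subseteq\ \mathbf E\ \subseteq\ [0,2/3]\cup\{1\}.$$

*Proof.* For $0<\rho<2/3$, apply Lemma 1 to $\mathcal V_{j,k}$ with $j/k=(2-3\rho)/(2-2\rho)$. For the second claim, apply it to $\mathcal V^0_{j,k}$ with $j/k=(1-2\rho)/(1-\rho)$. Classical games supply the exponents $0$, $2/3$ and $1$. The last inclusion is Theorem 4. ∎

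For example, $(j,k)=(9,10)$, $(3,4)$ and $(1,4)$ give $T^{1/6}$, $T^{1/3}$ and $T^{3/5}$ in Theorem 5. All of these games have integer losses and six feedback symbols.

## 5 One-sided observability and its use for dueling bandits

For unrestricted gains, ordinal feedback is known to force linear regret (Guan, 2026; see also Liu et al., 2026). Identity (1) shows that it suffices for binary gains. The one-sided version of (1) locates the boundary between these cases. In the first part below, the extra gain from a spare arm pays for learning, an idea due to Bhaskara et al. (2023) and Guan (2026).

**Theorem 8 ($n$-way duels).** *Consider the game of Section 1.1 with $n,K\ge2$.*

- *If $L<n$, then $R_T^*\le n^2K^2\ln K$.*
- *If $L=n$, then $R_T^*\le4n\sqrt{KT\ln K}$.*
- *If $L>n$ and $K>n^2$, then $R_T^*=\Theta(T)$, even if the ranking of all arms is revealed after each round.*

*Proof.* Fix a gain vector and a distribution $\mu$ on the arms. Draw $A_1,\dots,A_n$ independently from $\mu$, and let $M=\max_{i\ge2}m_{A_i}$. Since gains are integers in $[0,L]$,

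$$m_c-M\le\psi_c:=L[\![m_c>M]\!]-[\![m_c<M]\!].\tag{6}$$

The feedback of the set $\{c,A_2,\dots,A_n\}$ determines $\psi_c$.

Let $\alpha=\Pr(m_{A_1}>M)$ and $\lambda=\Pr(m_{A_1}<M)$. The $n$ events that a given draw strictly beats all the other draws are disjoint, and each has probability $\alpha$. Hence $\lambda\ge(n-1)\alpha$.

Suppose that the learner plays $\{U,A_2,\dots,A_n\}$, where $U$ is drawn independently from a distribution $\nu$. Its gain is at least $M+[\![m_U>M]\!]$. By (6), its expected regret against $c$ is at most

$$\mathbb E\psi_c-\Pr(m_U>M).\tag{7}$$

For $\nu=\mu$, the $\mu$-average of (7) is $(L-1)\alpha-\lambda\le(L-n)\alpha$. The functions (7) thus certify one-sided observability whenever $L\le n$.

For the rates we use exponential weights on relative gains, as in REX3 (Gajane et al., 2015). Let $\hat\psi_a=\psi_a[\![U=a]\!]/\nu_a$ and $\mu_t(a)\propto\exp(\eta\sum_{t'<t}\hat\psi_{t',a})$. If $\eta\hat\psi_a\le1$ always holds, the standard bound reads

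$$\sum_t\hat\psi_{t,c}\le\frac{\ln K}{\eta}+\sum_t\sum_a\mu_t(a)\big(\hat\psi_{t,a}+\eta\hat\psi_{t,a}^2\big).$$

Together with (7), this bounds the regret by $(\ln K)/\eta+\sum_t\mathbb E\Delta_t$, where in each round

$$\Delta=L\alpha-\lambda+\eta\sum_a\frac{\mu_a}{\nu_a}\,\mathbb E\psi_a^2-\Pr(m_U>M).$$

- *Case $L<n$.* Take $\nu$ uniform and $\eta=1/(nK)^2$, so that $\eta\hat\psi_a\le1$. The sum in $\Delta$ equals $K(L^2\alpha+\lambda)$, and $\Pr(m_U>M)\ge\alpha/K$. Using $\lambda\ge(n-1)\alpha$ and $L\le n-1$, we get
$$\Delta\le\alpha\big(\eta Kn(n-1)-1/K\big)\le0.$$

- *Case $L=n$.* Take $\eta=\sqrt{\ln K/(3n^2KT)}$ and $\epsilon=\eta nK$. If $\epsilon>1/2$, the trivial bound $nT$ proves the claim. Otherwise let $\nu_a=(1-\epsilon)\mu_a+\epsilon/K$. Then $\eta\hat\psi_a\le1$, $\mu_a/\nu_a\le2$ and $\Pr(m_U>M)\ge(1-\epsilon)\alpha$. Therefore
$$\Delta\le\epsilon\alpha+2\eta n^2K\le3\eta n^2K,$$
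and the regret is at most $2n\sqrt{3KT\ln K}$.

- *Case $L>n$.* Draw a hidden arm $c$ uniformly. In each round, give a positive gain to one uniformly random arm: $L$ if this arm is $c$, and $1$ otherwise. All other arms get $0$. The rankings are independent of $c$, so the selected set contains $c$ with probability at most $n/K$. Per round, arm $c$ earns $L/K$ in expectation, while the learner earns at most $n/K+n(L-1)/K^2$. Since $L\ge n+1$, we have $L-1\le n(L-n)$. The regret per round is thus at least $(L-n)(1-n^2/K)/K>0$. ∎

Table 1 compares our results with the closest earlier ones.

**Table 1: Known minimax rates**

| Games | Benchmark | Rates | Source |
|---|---|---|---|
| Finite | All actions | $0$, $\sqrt T$, $T^{2/3}$, $T$ | Bartók et al. (2014); Lattimore and Szepesvári (2019) |
| Infinitely many outcomes | All actions | $T^{p+o(1)}$ for every $p\in[1/2,1]$ | Lattimore (2022) |
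| Finite | Rustichini's | An example with $T^{4/7+o(1)}$ | Lattimore (2022) |
| Probing problems | Single arms | $1$, $\sqrt T$, $T$ | Guan (2026) |
| Finite | A subset of the actions | $\Theta(T^\rho)$ for every rational $\rho\in(0,2/3]$ | Corollary 7 |

The games $\mathcal V^0_{j,k}$ are also instances of Blackwell approachability with full monitoring, for which Mannor and Perchet (2013) studied the rates $1/T$ and $1/\sqrt T$. Proposition 6 realizes every rational power between these two, for the distance from the expected average cost to the nonpositive orthant. Several individual orders, some below $\sqrt T$, are known for the related error term in repeated games with incomplete information (Zamir, 1972; Mertens et al., 2015, Chapter V). We know of no family there with dense exponents.

## 6 Conclusion

The four-class hierarchy of finite partial monitoring depends on the learner competing with all of its actions. Without that assumption, the only gap among the regret exponents is the one between $2/3$ and $1$. One-sided observability decides on which side of this gap a game lies, and it gives the threshold $L\le n$ for ordinal duels.

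We have not determined whether irrational exponents occur, or how to compute the exponent of a given game. We also do not know whether the $\sqrt T$ bound for $L=n$ is tight.

## Appendix

**Table 2: Notation**

| Symbol | Meaning |
|---|---|
| $\mathbf N,\mathbf M,\mathbf C$ | Actions, outcomes, and comparators or cost indices |
| $\mathcal L,\mathcal H$ | Loss and feedback matrices |
| $\mathcal S_a,\mathcal S$ | Signal matrix of $a$, and the stack of all signal matrices |
| $r_c$ | Regret against $c$, or cost with index $c$ |
| $R_T^*$ | Minimax regret at horizon $T$ |
| $\pi,q,\mu$ | Distributions on actions, outcomes and comparators |
| $h$ | Squared Hellinger distance |
| $j,k$ | Parameters of the subsidized game |
| $K,n,L$ | Number of arms, size of a duel, largest gain |
| $[\![\cdot]\!]$ | Indicator function |
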